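# How Many Times Must an Exploring Robot Traverse the Same Edge?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A robot must search an unknown undirected graph out to distance R from its starting point. Awerbuch, Betke, Rivest, and Singh showed how to do this with few traversals per edge on average. We study the *load* of a search, the largest number of traversals of any one edge.

For deterministic robots that must also work on infinite graphs, the optimal load is Θ(log R). The lower bound holds when R is known and the robot may wander arbitrarily far, even on planar graphs of maximum degree three. The matching algorithm comes with no bound on how far it wanders.

The Ω(log R) bound also holds for deterministic exploration of finite graphs of radius R, provided the robot must always know a path home whose length is bounded by some function of R. When that bound is (1+α)R for a constant 0 < α < 1, the optimal load on graphs with at most V vertices lies between Ω(√log V) and O(log V). Thus the known constant bound on the average number of traversals cannot be made to hold edge by edge. We also derive a logarithmic lower bound on the number of messages per link for deterministic hop-limited broadcast in asynchronous networks.

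## 1 Introduction

One of the oldest facts about exploration is that a finite maze can be searched while walking each corridor at most twice [14]. This guarantee applies to every corridor separately. It matters when a passage wears out with use, or when a few passages, not known in advance, are much more dangerous than the rest.

The method behind it, depth-first search, is unsuitable when the robot has to stay near home or is looking for something nearby. Awerbuch, Betke, Rivest, and Singh [4] studied both situations. In *efficiently interruptible* exploration, the robot must always know a short path back to its starting vertex s. In *treasure hunting*, it must find a vertex close to s in a graph that may be infinite. They solved both problems with O(E + V^{1+o(1)}) moves, where for treasure hunting E and V refer to a ball reaching slightly past the treasure. Duncan, Kobourov, and Kumar [11] later obtained a linear number of moves, allowing a constant factor of slack in the distance.

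The total cannot be less than linear. We ask whether one can go further and recover the guarantee of depth-first search, a constant number of traversals of *every* edge.

The answer is no. A deterministic robot that is sure to find a treasure within distance R, in finite and infinite graphs alike, can be made to cross one bridge Ω(log R) times. Two features of the problem are both needed for this. If the graph is known to be finite and the robot may go anywhere, load two suffices. If the graph is a tree and R is known, load two again suffices, by cutting off depth-first search at depth R. Our graphs have no K₄ minor, so they have treewidth at most two.

We match the lower bound with a short recursive algorithm. We also give a second algorithm that stays close to s and whose load is logarithmic in the number of vertices when the slack is a constant factor.

The authors of [4] remark that their model resembles asynchronous distributed computing. For load, the two models are equivalent up to a factor of two. Our lower bound therefore separates asynchronous from synchronous networks for the task of reaching every node within R hops.

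**Previous work**

Ore [13] describes a method for searching a labyrinth in order of increasing distance. Betke, Rivest, and Singh [7] introduced piecemeal learning. Awerbuch and Kobourov [6] improved the exploration bound of [4] to O(E + V log² V), before the linear bound of [11]. Bouchard, Dieudonné, Labourel, and Pelc [8] refuted a conjecture of [4] by finding a treasure at unknown distance d in O(e(d) log d) moves, where e(d) counts the edges with an endpoint at distance less than d. Devismes, Dieudonné, and Labourel [10] proved that deterministic distance-constrained exploration cannot be done in E + O(V) moves. All of these bounds concern the total number of moves. We know of no earlier lower bound on the load that grows with R when R is given and the robot is allowed slack.

Depth-limited depth-first search can miss nearby vertices, because it may first reach them by a long route [11]. The same effect occurs in flooding with a hop counter [1]. Synchronizers remove such effects with polylogarithmic overhead; see Ghaffari and Trygub [12].

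Both of our algorithms use the recursion on strips of [4], which comes from Awerbuch and Gallager [5]. The second also uses ball growing [3, 9] and exponential weights of the kind used in on-line routing [2].

## 2 Model and statement of main results

The graph G is simple and connected, and every vertex has finite degree. Vertices have distinct labels, and the edges at each vertex are attached to numbered *ports*. On arriving at a vertex, the robot sees its label, its degree, and the port of entry. Memory and computation are free.

A port of a visited vertex is *free* if its edge has not been traversed. The *known distance* of a visited vertex is its distance from s along traversed edges. The *radius* of G is the largest distance from s.

The *load* of a run is the maximum, over all edges, of the number of traversals of that edge. An algorithm has *range* F if the robot's known distance never exceeds F. It *searches to radius R* if it eventually traverses every edge having an endpoint at distance less than R from s. It has then visited every vertex within distance R.

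Logarithms are binary unless a base is shown. We write

$$\kappa(R)=\lfloor \log_5(4R+1)\rfloor ,$$

and 𝒢 denotes the class of connected graphs of maximum degree three with no K₄ minor. These graphs are planar.

### 2.1 Treasure hunting

**Theorem 1** *Let R ≥ 1. Consider a deterministic algorithm, which may depend on R, that eventually visits every vertex within distance R of s, either*

*(i) on all graphs in 𝒢, finite or infinite, or*

*(ii) on all finite graphs in 𝒢, with range F.*

*Then there are a finite graph in 𝒢 and a treasure within distance R such that the load is at least 2κ(R) − 1 when the treasure is found. In case (ii), the graph has at most (8F)^{κ(R)} vertices.*

**Theorem 2** *There is a deterministic algorithm that, on every graph and for every R ≥ 1, completes a search to radius R with load at most 4⌈log R⌉ + 2. It need not know R.*

We prove these in Sections 3 and 5. Theorem 2 makes no claim about the range or the total number of moves. When the range is bounded, randomization does not avoid the lower bound.

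**Theorem 3** *Suppose that a randomized algorithm, on every finite graph and with probability one, searches to radius R with range F. For every η > 0 there is a finite graph on which its load is at least 2κ(R) − 1 with probability at least 1 − η.*

The proof is in the Appendix.

### 2.2 Interruptible exploration

Here the graph is finite and the robot is told its radius R. An efficiently interruptible algorithm in the sense of [4] has range R, and the linear algorithm of [11] has range (1+α)R. We count the moves of the exploration itself. Counting refueling trips would make the question trivial when s has degree one.

**Theorem 4** *Consider a deterministic algorithm that visits all vertices of every finite graph of radius R with range F.*

*(a) If R ≥ 4, then whatever the value of F, its load is at least 2⌊log₅(2R − 3)⌋ − 1 on some such graph.*

*(b) Fix 0 ≤ α < 1. If F ≤ (1+α)R and R is sufficiently large, its load is Ω(log R) on some such graph with V = R^{O(log R)} vertices. In particular, its load is Ω(√log V).*

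**Theorem 5** *Given integers F ≥ R ≥ 1, a deterministic robot can search any graph to radius R with range F and load*

$$O\!\left(\log V\cdot\log\frac{2F}{F-R+1}\right),$$

*where V is the number of vertices within distance F of s. It need not know V. If the graph is known to have radius R, the robot can traverse all of its edges within the same bounds.*

The load is thus O(log V) for range (1+α)R with constant α > 0, and O(log V log 2R) for efficiently interruptible exploration. We prove these theorems in Sections 4 and 6. Section 7 gives the application to networks.

## 3 An adversary: the lock

The adversary builds the graph as the robot walks. When the robot leaves through a free port, the adversary *answers* with a new vertex or with a free port of another visited vertex. The *revealed graph* consists of the visited vertices and traversed edges. However the remaining free ports are later filled, a deterministic robot begins with the same moves in the resulting graph.

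A *lock* is a rule for answering. It is *mounted* on a free port p of a vertex z, its *base*, and it controls p and the ports of the vertices it creates. We use the following conventions.

- A lock may *release* a free port. Whatever grows behind a released port is not part of the lock, and is attached to the rest of the graph only through that port. In this section, a released port leads to a new leaf.
- At all times one free port of the lock is *marked*. On a move through the marked port, the lock either answers or *opens*. Opening means leaving the answer to whoever mounted the lock.
- Whoever mounted a lock may *discard* it, and may keep its marked port when doing so.
- A lock is *active* until it opens or is discarded. Its remaining free ports are then released, and any active locks it mounted are discarded.

The *body* H of a lock consists of z and the vertices and edges created by the lock, including those created by locks it mounted. When the lock opens, H⁺ denotes H together with the edge being traversed, whose far end q⁺ is regarded as a new vertex.

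A graph with terminals z and q is *thin* if it has no K₄ minor after the edge zq is added. Nothing is added if z = q. A single edge is thin. Thinness is preserved by series composition, by parallel composition, and by attaching a K₄-minor-free graph at one vertex. Indeed, these operations amount to clique-sums along at most two vertices, and K₄ is 3-connected.

Let r_k = (5^k − 1)/4, so that r₁ = 1 and r_{k+1} = 5r_k + 1. The next lemma says that a lock can keep a free port near its base until the robot has crossed some bridge k times in one direction.

**Lemma 1** *For every k ≥ 1 there is a lock, called a k-lock, that creates only vertices of degree three and has the following properties against every walk. Here q is the vertex carrying the marked port.*

*(a) While the lock is active, the distance from z to q in H is at most r_k − 1.*

*(b) If the lock opens, some bridge of H⁺ separating z from q⁺ has been crossed at least k times in the direction away from z, counting the opening move.*

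*(c) While the lock is active, H is thin with terminals z and q.*

*(d) If the walk has range F ≥ 1, the lock creates fewer than (8F)^{k−1} vertices.*

**Proof:** A 1-lock marks p and opens as soon as the robot takes p. All four properties hold. Suppose that k-locks have been defined, and put r = r_k.

*Vines.* A *junction* is a new vertex of degree three, with a k-lock mounted on each of its two free ports. A *vine* starts as one junction, its *root*. Whenever a lock at a junction opens, the vine answers with a new junction, a *child* of the old one.

The vine has a *head*, initially the root. When a lock opens at a child a of the head, a becomes the head. The vine then discards the active locks at the old head and at the old head's other child, if there is one. This maintains the following invariant:

> Each lock at the head is active or has opened to a child. Both locks at each child of the head are active. No other junction has an active lock.

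The vine is *ripe* once it has more than one junction. From then on its head always has a child.

In a ripe vine with head h, choose a child a, and let L be the lock that opened to a. Define two free ports.

- The *exit* is the marked port of one of the locks at a.
- The *entry* is the marked port of the other lock at h, if that lock is active. Otherwise it is the marked port of a lock at the other child of h.

By (a), a child is within distance r of its parent. So both ports are at vertices within distance 2r − 1 of h.

By (b), the lock L supplies a bridge e that separates h from a and has been crossed k times toward a. The exit is on the far side of e, and the entry is on the near side.

*The (k+1)-lock.* When the robot takes p, we create a vertex c of degree three. Each of the other two ports of c, when taken, leads to the root of a vine.

The vines follow the rule above until the move that would make *both* of them ripe. On that move a lock opens at the root u₂ of an unripe vine, while the other vine, with root u₁, is ripe. We answer this move with the entry of the ripe vine, in place of a new junction. We then discard all active locks of both vines, keeping only the exit of the ripe vine.

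```
          u1 ~~~ ... ~~~ h ~~~[e]~~~ a ~~~ exit
         /               ~
  z --- c                ~
         \               ~
          u2 ~~~~~~~~~ entry
```

*Figure 1: After the vines are joined. The route from u₁ to h may be very long, but the route through u₂ is short.*

The joining edge is the only edge between the two vines, so the graph remains simple.

The marked port is p until p is taken. After that, and before the joining move, at least one side of c has either an untaken port of c or an unripe vine. We mark that port, or the marked port of a lock at that vine's root. After the joining move we mark the exit. The (k+1)-lock opens precisely when the robot takes this exit.

*Property (a).* Before the joining move, q is within distance r + 1 of z. Afterwards, the route through u₂, the entry, and h has length at most

$$2+r+(2r-1)+(2r-1)=5r=r_{k+1}-1 .$$

*Property (b).* Neither end of the joining edge is on the far side of e. So e remains a bridge separating z from the exit, and the robot is on its near side just after the joining move. To reach the exit the robot must cross e again, which makes k + 1 crossings away from z.

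*Property (c).* By induction, each opened k-lock gives a thin graph H⁺ with terminals at its base and at q⁺. Before the joining move, H is a series composition of thin graphs from z to q, with K₄-minor-free graphs attached at single vertices.

After the joining move, the two routes from c to h in Figure 1 are series compositions of thin graphs, and they share only c and h. Compose them in parallel, and put the result in series with the edge zc and the route from h to the exit. The rest of H consists of K₄-minor-free graphs attached at single junctions.

*Property (d).* While a vine is growing, every revealed path from s to one of its junctions passes through c and through all ancestors of that junction. The vine therefore has at most F − 1 successive heads. Every junction other than the root is a child of one of them, so there are at most 2F − 1 junctions.

If n_k is the largest number of vertices that a k-lock creates, then

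$$n_{k+1}\le 1+2(2F-1)(1+2n_k).$$

Hence n_{k+1} + 1 ≤ 8F(n_k + 1). Since n₁ = 0, the bound follows. □

**Proof of Theorem 1:** Let k = κ(R), so that r_k ≤ R. Give s a single port and mount a k-lock on it. By Lemma 1(c), putting leaves on all free ports at any moment gives a finite graph in 𝒢.

We first show that the lock opens. Suppose it does not. Take the union of the revealed graphs over the whole run, and put a leaf on each port that stays free forever. The resulting graph is in 𝒢.

In case (ii) this graph is finite. Indeed, every prefix of the run is a prefix of a run on a finite graph in 𝒢, so the run has range F and Lemma 1(d) applies.

At every moment there is a free port within distance R − 1 of s. The graph has only finitely many ports that close to s, so one of them stays free forever. Its leaf is within distance R and is never visited, a contradiction.

So the lock opens. Answer the opening move with a leaf holding the treasure, and put leaves on all other free ports. By Lemma 1(a), the treasure is within distance R. By Lemma 1(b), a bridge has been crossed k times in one direction, and hence at least k − 1 times in the other.

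In case (ii) there are at most 2n_k + 1 leaves besides s. The graph therefore has at most 3n_k + 2 ≤ (8F)^k vertices. □

## 4 Graphs of known radius

The graphs of Section 3 may have radius much larger than R. For Theorem 4 we need shortcuts to their distant parts, but a shortcut found early could let the robot bypass a bridge. We therefore keep free ports throughout the graph and add the shortcuts only at the end.

**Proof of Theorem 4:** Give every vertex created by a lock a fourth port, released immediately. Parts (a), (b), and (d) of Lemma 1 are unaffected. Mount a k-lock on the single port of s, and treat released ports as follows.

- For part (a), mount a fresh k-lock on every released port. Take k = ⌊log₅(2R − 3)⌋, so that 2r_k + 2 ≤ R.
- For part (b), let every released port start an unending path of new vertices of degree two. Take the largest k with r_k + 4 ≤ (1−α)R, so that k = Θ(log R).

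The lock at s and the locks mounted on released ports are called *principal*. They are never discarded.

Stop the game just before a move that would open a principal lock, or just after a move to known distance F + 1, whichever happens first. The revealed graph has degree at most four and radius at most F + 1. So even if the game is never stopped, the revealed graph eventually stops changing.

*Close* the final revealed graph as follows. Add a new vertex, the *hub*, and join every free port to the hub by its own path of length two. The lock at s is still active, so the hub is within distance r_k + 1 of s. Consequently, every vertex that had a free port is within distance r_k + 3 of s. We check that all visited vertices are within distance R.

In part (a), each visited vertex v ≠ s has an active principal lock on its fourth port. So v is within r_k − 1 of a vertex that had a free port, and its distance from s is at most 2r_k + 2 ≤ R.

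In part (b), let d be the known distance of v ≠ s before closing. Either v lies on one of the unending paths, or one of them starts at v. Known distance increases by one at each step outward along that path. So v is within F + 1 − d of a vertex that had a free port. Its distance from s in the closed graph is at most

$$\min\{d,\; r_k+4+F-d\}\le \frac{F+r_k+4}{2}\le R .$$

The added vertices are also within distance R. Attach a path to the hub to make the radius exactly R.

The algorithm must be correct on this graph. The game was therefore not stopped by a move to known distance F + 1. Nor can it have gone unstopped, since the hub would then never be visited. So the next move opens a principal lock. The edge given by Lemma 1(b) has been a bridge of the revealed graph throughout, and it is traversed at least 2k − 1 times.

In part (b), the lock at s creates fewer than (8F + 8)^{k−1} vertices. Each of them carries at most three paths, of at most F + 1 vertices each. Closing adds one vertex per free port and at most R + 1 others. Thus V = R^{O(log R)}. □

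## 5 An algorithm with optimal load: CLEAR

A vertex is *complete* if it has been visited and has no free port. The *clearance* cl(x) is the distance in G from x to the nearest vertex that is not complete, or ∞ if there is none. Clearances never decrease.

If cl(x) ≥ b, every edge with an endpoint within distance b − 1 of x has been traversed. The robot can therefore compute the clearance of any visited vertex from its map. Unvisited vertices have clearance zero. A search to radius R is finished exactly when cl(s) ≥ R.

**Lemma 2** *Let a ≥ 0 and b ≥ 1 be integers. Let Z be the set of vertices whose clearance was less than a + b at some earlier time, and let x ∈ Z. If every vertex within distance a of x in G[Z] now has clearance at least b, then cl(x) ≥ a + b.*

**Proof:** Otherwise some path of length ℓ < a + b leads from x to a vertex that is not complete. All its vertices have clearance less than a + b, so they lie in Z. The vertex at position min(a, ℓ) on the path has clearance less than b, a contradiction. □

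The procedure below raises cl(v) to at least 2^j and returns to v. It also does the same for every previously visited vertex that its depth-first search reaches. This extra work keeps later calls at the same level away from those vertices. The sets Z and O are fixed when the call begins, and Z includes all vertices that are unvisited at that time.

```
CLEAR(v, j)
  if cl(v) ≥ 2^j then return
  if j = 0 then traverse each free port of v, coming straight back; return
  ρ = 2^(j−1)
  Z = the vertices of clearance less than 2ρ
  O = the visited vertices of Z
  K = the graph on Z formed by those edges of G[Z] that have
      an endpoint at distance less than ρ from O in G
  walk a depth-first search tree of the component of v in K,
      calling CLEAR(x, j−1) on first reaching each vertex x (including v)
```

**Lemma 3** *The robot can execute CLEAR(v, j), and the call terminates with cl(v) ≥ 2^j. If the call performs a depth-first search, every vertex of O reached by that search ends with clearance at least 2^j.*

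**Proof:** We use induction on j. The case j = 0 is immediate.

The robot does not know K in advance. After CLEAR(x, j−1), however, we have cl(x) ≥ ρ. The map then contains all neighbors of x, and every path of length at most ρ − 1 that starts at x or at one of those neighbors. So the robot can tell which edges at x belong to K. It also knows where they lead, so it needs to walk only tree edges.

The search is finite, because it stays within distance ρ of the finite set O.

Suppose the search reaches x ∈ O. Every path of length at most ρ from x in G[Z] lies in K. The search therefore reaches all vertices of such paths and raises their clearance to at least ρ. Lemma 2 gives cl(x) ≥ 2ρ. In particular, this applies to v. □

**Proof of Theorem 2:** Run CLEAR(s, 0), CLEAR(s, 1), and so on. The search to radius R is finished by the end of CLEAR(s, ⌈log R⌉).

Fix a level j ≥ 1. Calls at this level do not overlap in time. We claim that a vertex x belongs to at most two of their search trees. After the first such call, x has been visited. In the second it therefore belongs to O, and it ends with clearance at least 2^j. It then belongs to no later set Z at level j.

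Each walk of a tree traverses an edge at most twice, so level j contributes at most four to the load. Level 0 contributes at most two, since it takes only free ports. The total is at most 4⌈log R⌉ + 2. □

## 6 Staying close to the source: GROW

CLEAR may travel very far, since it follows a whole component of K. We now make it stop at a sphere around v. Vertices near the sphere may be passed without being cleared, so we use weights to keep this from happening too often to any one vertex.

The robot makes *attempts* with parameters J = 1, 2, 4, …. It starts each attempt at s with an empty map, and all notions such as clearance refer to the current attempt. As soon as it has visited more than 2^J vertices, it aborts and returns to s along the unfinished tree walks. An attempt uses only levels j ≤ J.

Each vertex has a weight w, initially 1. For a set A, we write w(A) for its total weight.

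```
GROW(v, j)
  if cl(v) ≥ 2^j then return
  if j = 0 then traverse each free port of v, coming straight back; return
  ρ = 2^(j−1)
  Z = the vertices of clearance less than 2ρ       (fixed from now on)
  for t = 0, 1, 2, ... do                          (pass t)
      A_t = the vertices within distance tρ of v in G[Z]
      walk a breadth-first tree of G[A_t] rooted at v,
          calling GROW(x, j−1) at each vertex x
      if t ≥ 1 and w(A_t) ≤ 2 w(A_(t−1)) then leave the loop
  for each x in A_t do
      multiply w(x) by 9/8 once for each pass that contained x
  halve the weights of the vertices of A_(t−1)
```

Correctness follows by induction on j. After pass t, all vertices of A_t have clearance at least ρ. The robot therefore knows A_{t+1} and a breadth-first tree for it. For t ≥ 1, Lemma 2 shows that after pass t all vertices of A_{t−1}, including v, have clearance at least 2^j.

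We use the following observation twice.

> (∗) After pass t, the vertices of A_t lie outside the set Z of every subsequent call at a lower level.

**Lemma 4** *Until the attempt is aborted, the visited vertices have total weight at most 2^J after every call. Each vertex lies in at most 12J passes of finished calls, and no call goes beyond pass 2J.*

**Proof:** Consider a call that leaves its loop after pass t, and let U = w(A_{t−1}) at that moment. By (∗), the weight of A_i has not changed since the end of pass i. The stopping rule therefore gives w(A_{t−l}) ≤ 2^{1−l}U for 0 ≤ l ≤ t.

The sets A_i are nested, so the multiplications add total weight

$$\frac18\sum_{l=0}^{t}\Big(\frac98\Big)^{l}w(A_{t-l})\;\le\;\frac U4\sum_{l\ge0}\Big(\frac9{16}\Big)^{l}=\frac{4U}{7}.$$

Each vertex of A_{t−1} was in at least two passes. Halving thus removes weight at least (81/128)U, which exceeds 4U/7. The total weight is therefore at most the number of visited vertices, which is at most 2^J.

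A vertex is halved at most once at each level j, since afterwards its clearance is at least 2^j. If it lies in m passes of finished calls, then

$$2^{-J}(9/8)^m\le w(x)\le 2^J .$$

As (9/8)⁶ > 2, we get m ≤ 12J.

Finally, if a call continues after pass t ≥ 1, then 2^J ≥ w(A_t) > 2^t w(A₀) ≥ 2^{t−J}. Hence t < 2J. □

By Lemma 4 and induction on j, during GROW(v, j) the robot always knows a path to v of length at most

$$L_j=2J(2^j-1)+1 .$$

An attempt proceeds in strips, which get narrower as they approach distance F.

```
ATTEMPT(J)
  while cl(s) < R do
      δ = cl(s)
      j = the largest level in {0, ..., J} with δ + L_j ≤ F
      walk a breadth-first tree of the vertices within distance δ of s,
          calling GROW(x, j) at each vertex x
```

**Proof of Theorem 5:** The level j exists because L₀ = 1 and δ < R ≤ F. Its choice guarantees range F. By Lemma 2, a finished strip raises cl(s) by at least 2^j.

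Only the last strip of an attempt can have j = J, since a finite clearance of at least 2^J requires more than 2^J visited vertices. If j < J, then

$$F-\delta<L_{j+1}\le 4J\cdot 2^j .$$

The strip therefore multiplies F − δ by at most 1 − 1/(4J). At the start of every strip, F − R + 1 ≤ F − δ ≤ F. Hence there are at most 1 + 4J ln(F/(F−R+1)) strips, and the walk from s in each one adds at most two to the load.

We next count the moves made inside GROW. Level 0 adds at most two to the load. A pass traverses an edge at most twice, and only if it contains both endpoints. By Lemma 4, a vertex lies in at most 12J passes of finished calls.

If the attempt is aborted, there are also at most J unfinished passes. By (∗), a vertex lies in finished passes of at most one unfinished call, which accounts for at most 2J + 1 more. Altogether, GROW contributes O(J) to the load.

One attempt thus has load O(J log(2F/(F−R+1))). An attempt with 2^J ≥ V is not aborted, so the parameters of all attempts sum to O(log V). This gives the stated bound.

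If G has radius R, the robot now knows every vertex and a shortest path to it. One more walk of a breadth-first tree, taking each free port and coming straight back, finishes the exploration. It has range R and adds at most two to the load. □

## 7 Broadcasting in an asynchronous network

Regard G as a network whose links are reliable and first-in-first-out, with arbitrary delays. Each node knows its label, its ports, and R. Only s starts on its own; otherwise a node sends messages only upon receiving one. Messages may be arbitrarily long.

In *R-hop broadcast*, every node other than s within distance R of s must eventually receive a message. In a synchronous network, flooding with a hop counter does this with at most one message in each direction on each link, and it reaches no node beyond distance R.

**Corollary 6** *Consider a deterministic asynchronous protocol for R-hop broadcast. Suppose that either*

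*(i) it works on all networks, finite or infinite, and admits no infinite sequence of deliveries, or*

*(ii) it works on all finite networks and never reaches a node beyond distance F, for some fixed F.*

*Then on some finite network in 𝒢, under some schedule, one link carries at least κ(R) messages. Conversely, O(log 2R) messages per link suffice in case (i). In case (ii), O(log V) suffice when F = ⌊(1+α)R⌋ with constant α > 0.*

**Proof:** A robot can simulate the protocol, keeping all node states in its memory. To *serve* a node v, it repeats the following while v has an undelivered outgoing message. It carries the oldest such message across its link, simulates the receiver's response, serves the receiver, and walks back.

Serving s produces a legal sequence of deliveries. Each message costs two traversals of its own link.

Suppose that on finite networks in 𝒢 no link ever carries κ(R) messages. On those networks the simulation ends with all messages delivered. So the robot visits every vertex within distance R, with load at most 2κ(R) − 2.

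In case (i), the simulation also ends on infinite networks. In case (ii), the robot has range F on finite graphs, because its known distance at any moment is its true distance in the network obtained by putting leaves on all free ports. Either case contradicts Theorem 1.

For the converse, let a single message carry the memory of the robot of Theorem 2 or Theorem 5, stopping when the search to radius R is finished. □

## 8 Open problems

We have determined the optimal deterministic load up to a constant factor when the range is unrestricted. For range (1+α)R a gap remains between Ω(√log V) and O(log V). Can load O(log R) be achieved with range O(R)? Can it be achieved together with a linear total number of moves?

Theorem 3 depends on the bound on the range. We do not know whether a randomized robot with unrestricted range can search to radius R with expected load o(log R).

## Appendix

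**Proof of Theorem 3:** We use many random branches, so that one of them is likely to behave exactly as a lock would.

Let k = κ(R) and S = (8F)^k. A *branch* is a connected, port-numbered graph of maximum degree three, with labels from {1, …, S} and one port reserved for an edge to s. Let B be the number of branches, which is finite. Give s degree M and attach an independent, uniformly random branch to each of its ports. Shift the labels of the i-th branch by iS to keep them distinct.

For each branch, imagine a k-lock mounted on the corresponding port of s. This lock labels vertices in order of creation, numbers ports in a fixed way, and has its released ports and opening move answered by leaves. Call the branch *faithful* as long as every move through one of its free ports, including the port at s, has had the outcome that the lock prescribes.

Suppose the robot is about to take a free port of a faithful branch. Add the prescribed answer to what has been revealed, and put leaves on all remaining free ports. By Lemma 1(d), the result has at most 3(8F)^{k−1} + 1 ≤ S vertices, so it is a branch.

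Conditional on the robot's random choices and observations so far, the actual branch is uniform among those consistent with the observations. It therefore stays faithful with conditional probability at least 1/B.

A branch has at most 2S edges, counting its edge to s, so it undergoes at most 2S such tests. By thinning the successes, we can couple the run with independent coins ξ_{i,t}, each of success probability 1/B, so that a faithful branch i passes its t-th test whenever ξ_{i,t} succeeds. The probability that no branch stays faithful throughout is then at most

$$\left(1-B^{-2S}\right)^M ,$$

which is at most η for sufficiently large M.

The lock of a branch that stays faithful must open before the search is finished, since until then it has a free port within distance R − 1 of s. Lemma 1(b) then gives load at least 2k − 1. Averaging over the finitely many choices of branches yields one fixed graph on which this happens with probability at least 1 − η. □

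## References

[1] F. S. Annexstein, K. A. Berman, and M. A. Jovanović. Latency effects on reachability in large-scale peer-to-peer networks. *SPAA*, 2001.

[2] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *Journal of the ACM*, 44(3), 1997.

[3] B. Awerbuch. Complexity of network synchronization. *Journal of the ACM*, 32(4), 1985.

[4] B. Awerbuch, M. Betke, R. L. Rivest, and M. Singh. Piecemeal graph exploration by a mobile robot. *COLT*, pages 321–328, 1995; *Information and Computation*, 152(2):155–172, 1999.

[5] B. Awerbuch and R. G. Gallager. Distributed BFS algorithms. *FOCS*, pages 250–256, 1985.

[6] B. Awerbuch and S. G. Kobourov. Polylogarithmic-overhead piecemeal graph exploration. *COLT*, 1998.

[7] M. Betke, R. L. Rivest, and M. Singh. Piecemeal learning of an unknown environment. *COLT*, pages 277–286, 1993.

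[8] S. Bouchard, Y. Dieudonné, A. Labourel, and A. Pelc. Almost-optimal deterministic treasure hunt in unweighted graphs. *ACM Transactions on Algorithms*, 2023. arXiv:2010.14916.

[9] B. Awerbuch and D. Peleg. Sparse partitions. *FOCS*, 1990.

[10] S. Devismes, Y. Dieudonné, and A. Labourel. Graph exploration: the impact of a distance constraint. *ICALP*, 2025. arXiv:2410.13386.

[11] C. A. Duncan, S. G. Kobourov, and V. S. A. Kumar. Optimal constrained graph exploration. *ACM Transactions on Algorithms*, 2(3), 2006.

[12] M. Ghaffari and A. Trygub. A near-optimal deterministic distributed synchronizer. *PODC*, 2023. arXiv:2305.06452.

[13] O. Ore. An excursion into labyrinths. *The Mathematics Teacher*, 52, 1959.

[14] G. Tarry. Le problème des labyrinthes. *Nouvelles Annales de Mathématiques*, 14, 1895.
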